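# The Trade-off Between Orderings and Simulations in Stochastic Rank Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic rank test checks whether data come from a discrete distribution by ranking each observation among $m$ simulated samples, under an ordering of the domain. Its original sample-size guarantee uses an ordering built from the unknown alternative. This paper determines what can be achieved on a domain of $k$ points by $L$ orderings that are fixed in advance, each producing its own rank histogram. Some choice of orderings is consistent against all alternatives if and only if $Lm\ge k-1$. For a fixed total variation separation $\varepsilon\in(0,1)$, with $L\le k$ and $Lm\ge C_\varepsilon k$, the minimax sample size is $\exp(\Theta(k^2/(L^2m)))$ up to factors polynomial in $k$. An explicit family of orderings attains this rate for all null distributions at once. For one ordering and $k\ll m\ll k^2/\log k$, we find the exact constant in the exponent, which is $(\pi/(2\arcsin\varepsilon))^2$.

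## 1 Introduction

We study the limits of the stochastic rank statistic (SRS) of Saad, Freer, Ackerman and Mansinghka [1]. To test whether observations from $\mathbf q$ follow a candidate distribution $\mathbf p$, their procedure ranks each observation among $m$ simulations from $\mathbf p$ and checks the ranks for uniformity. It needs only a simulator and an ordering, and its null distribution is known exactly.

Two guarantees are given in [1]. Under any ordering, each $\mathbf q\ne\mathbf p$ gives non-uniform ranks once $m$ exceeds an unspecified threshold. Under an ordering constructed from $\mathbf q-\mathbf p$, one simulation and $O(\|\mathbf p-\mathbf q\|_\infty^{-4})$ observations suffice. A practitioner does not know $\mathbf q$, and will instead try several orderings, as in the experiments of [1].

We ask how far the guarantees extend to such a *battery* of $L$ fixed orderings on a domain of $k$ points, when each ordering produces its own histogram. Our results are as follows.

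1. A battery that is consistent against all alternatives exists exactly when $Lm\ge k-1$.

2. Consistency is far from sufficient for useful power. At a fixed total variation separation $\varepsilon\in(0,1)$, every battery with $L\le k$ needs $k^{-O(1)}\exp(\Omega(k^2/(L^2m)))$ observations.

3. An explicit battery needs only $k^{O(1)}\exp(O(k^2/(L^2m)))$ observations, provided $L\le k$ and $Lm\ge C_\varepsilon k$. It depends on neither $\mathbf p$ nor $\mathbf q$.

4. For $L=1$ and $k\ll m\ll k^2/\log k$, the exponent can be computed asymptotically. At $\varepsilon=1/2$, the minimax sample size is $\exp((9+o(1))k^2/m)$.

Orderings and simulations are thus interchangeable for consistency, which depends on $Lm$. They are not interchangeable for power, which depends on $L^2m$.

Section 2 states the problem and reviews earlier work. Section 3 presents the batteries and the theorems. Section 4 gives examples, and Section 5 draws consequences for sampler validation.

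## 2 The Fixed-Battery Problem

Let $\mathcal T$ be a set of $k\ge2$ points with a total order $\prec$. Draw independently $Y\sim\mathbf q$, $X_1,\dots,X_m\sim\mathbf p$ and $U_0,\dots,U_m\sim\mathsf{Uniform}(0,1)$. The SRS is
$$R=\sum_{j=1}^m\Big(\mathbb I[X_j\prec Y]+\mathbb I[X_j=Y,\ U_j<U_0]\Big).$$
It is uniform on $\{0,\dots,m\}$ when $\mathbf p=\mathbf q$. A *battery* is a list $(\prec_1,\dots,\prec_L)$ of total orders, and $R_\ell$ denotes the SRS under $\prec_\ell$. The battery is *consistent* if, for every pair $\mathbf p\neq\mathbf q$, some $R_\ell$ is non-uniform.

**Problem 2.1.** Fix a battery and $\varepsilon\in(0,1)$. Given $n$ copies of each $R_\ell$, with all $Ln$ ranks independent, distinguish
$$\mathsf H_0:\ \mathbf p=\mathbf q\qquad\text{from}\qquad \mathsf H_1:\ \mathrm{TV}(\mathbf p,\mathbf q):=\tfrac12\|\mathbf p-\mathbf q\|_1\ge\varepsilon$$
with both error probabilities at most $1/3$, for all $\mathbf p$ and $\mathbf q$.

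Let $n^*(k,L,m,\varepsilon)$ be the least $n$ for which some battery and decision rule solve this problem, or $\infty$ if there is none. Each of our lower bounds uses a single pair $(\mathbf p,\mathbf q)$, so it holds even if the decision rule knows that pair.

Batteries of rank histograms are standard in simulation-based calibration [2]. Modrák et al. [3] show that sensitivity depends strongly on the quantities being ranked. They also show that a density ratio, which depends on the alternative, detects every discrepancy. For continuous distributions, de Frutos et al. [4] express rank probabilities through Bernstein polynomials and note that only a degree-$m$ projection is visible. Stein and de Frutos [5] prove monotonicity in $m$, and convergence rates for regular density ratios. These works do not determine how many orderings are needed.

The closest quantitative work concerns binomial mixtures, of which a single rank is an instance. Estimation of the mixing distribution is studied in [6, 7, 9], and testing in [8]. The Wasserstein rate $1/\sqrt{m\log n}$ of Vinayak et al. [7] already suggests an exponent of order $k^2/m$ for one ordering, and Lee and Kennedy [9] use the same Legendre expansion as we do. Our contribution for $L=1$ is the exact constant. For $L>1$ there is an additional design problem: the mixing distributions are rearrangements of one another that depend on $\mathbf p$, and they must carry complementary information for every $\mathbf p$.

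When $\mathbf p$ is known and the raw observations are available, $\Theta(\sqrt k/\varepsilon^2)$ samples are necessary and sufficient [10, 11]. Acharya, Canonne and Tyagi [12] bound the cost of restricted observations through chi-square contraction, a viewpoint we share. Our analytic tools are classical [13–17] and are credited where they are used.

## 3 Optimal Batteries of Orderings

We begin with consistency, and allow each ordering its own number of simulations. (All proofs are in the Appendix.)

**Theorem 3.1.** *Let ordering $\ell$ use $m_\ell\ge1$ simulations, and put $M=\sum_{\ell=1}^Lm_\ell$. A consistent battery exists if and only if $M\ge k-1$. Moreover, for every battery and every $\mathbf p$, some $\mathbf q$ supported on at most $M+1$ points makes every $R_\ell$ exactly uniform.*

The construction is explicit. Suppose $m_1\ge\dots\ge m_L$ and $M\ge k-1$. Split $\mathcal T$ into groups with $|G_1|\le m_1+1$ and $|G_\ell|\le m_\ell$ for $\ell\ge2$. Let $\prec_1$ list $G_2,\dots,G_L,G_1$. Obtain $\prec_\ell$ from $\prec_{\ell-1}$ by moving the initial group $G_\ell$ to the end. We call this the *cut battery*.

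The case $L=1$ identifies the threshold left unspecified in [1, Corollary 3.3 and Theorem 3.4].

**Corollary 3.2.** *Under any ordering, $m\ge k-1$ makes $R$ non-uniform whenever $\mathbf p\ne\mathbf q$. If $m<k-1$, then every $\mathbf p$ of full support has an alternative with uniform ranks.*

Above this threshold, the departure from uniformity can still be extremely small.

**Theorem 3.3.** *Let $\mathbf p$ be uniform and $(1-\varepsilon)k\ge1$. For every battery there is a $\mathbf q$ with $\mathrm{TV}(\mathbf p,\mathbf q)\ge\varepsilon$ such that distinguishing $\mathbf q$ from $\mathbf p$ in Problem 2.1 requires*
$$n\ \ge\ \frac{2}{9Lk}\exp\left(\frac{((1-\varepsilon)k-1)^2}{L^2m}\right).$$

Intuitively, an alternative can match about $(1-\varepsilon)k/L$ moments under every ordering, and ranking damps the contribution of degree $j$ by at least $e^{-j^2/m}$.

To match this bound, a battery must detect every distant alternative from only $O(k/L)$ moments per ordering, and must tolerate errors of inverse-polynomial size in them. Algorithm 1 does so. It divides the domain into blocks of $L$ points and rotates all the blocks simultaneously.

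> **Algorithm 1: Rank test with the block-rotation battery**
>
> **Input:** a simulator for $\mathbf p$; observations from $\mathbf q$; any labeling of $\mathcal T$ by $0,\dots,k-1$; integers $L,m,n$.
>
> 1. For $\ell=1,\dots,L$, let $\prec_\ell$ compare the pairs $\big(\lfloor x/L\rfloor,\ (x-\ell)\bmod L\big)$ lexicographically.
> 2. Compute $n$ stochastic ranks under each $\prec_\ell$. Let $f_\ell(r)$ be the fraction equal to $r$.
> 3. Form Pearson's statistic $T_\ell=n(m+1)\sum_{r=0}^m\big(f_\ell(r)-\frac1{m+1}\big)^2$.
> 4. Reject if $\max_\ell T_\ell>3L(m+1)$.

**Theorem 3.4.** *There is an absolute constant $C_0$ with the following property. Let $L\le k$, $D=\lceil C_0k/(\varepsilon^2L)\rceil$ and $m\ge D$. Then Algorithm 1 solves Problem 2.1 whenever*
$$n\ \ge\ 12L^3D^2(m+1)\exp(6D^2/m).$$

Together, the two bounds give the trade-off.

**Corollary 3.5.** *Fix $\varepsilon\in(0,1)$. There is a constant $C_\varepsilon$ such that, uniformly over $L\le k$ and $Lm\ge C_\varepsilon k$,*
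$$\log\big(k\,n^*(k,L,m,\varepsilon)\big)=\Theta_\varepsilon\left(\frac{k^2}{L^2m}+\log k\right).$$
*In this range, $n^*$ is polynomially bounded in $k$ if and only if $L^2m=\Omega(k^2/\log k)$.*

The test of [1] uses a single ordering, and for that case we obtain the leading constant.

**Theorem 3.6.** *Fix $\varepsilon\in(0,1)$. Let $k\to\infty$ with $m/k\to\infty$ and $(m\log k)/k^2\to0$. Then*
$$\log n^*(k,1,m,\varepsilon)=(1+o(1))\left(\frac{\pi}{2\arcsin\varepsilon}\right)^2\frac{k^2}{m}.$$

The pairs that attain this exponent agree in both tails of the ordering. In the middle, where ranks are noisiest, their supports interlace.

## 4 Examples

### 4.1 Binary strings

The experiment in [1, Section 4.2] takes $\mathbf p$ uniform on $\{0,1\}^{16}$, with five orderings and $m=6$. By Theorem 3.1, some distribution on at most 31 strings has exactly uniform ranks under all five. Its distance from $\mathbf p$ exceeds $0.9995$. With $m=6$, the smallest consistent battery has 10,923 orderings.

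Five suitable orderings are consistent when $m=10^5$. Even then, Theorem 3.3 shows that separation $\varepsilon=1/2$ requires more than $10^{180}$ observations.

Undetectable alternatives can also be simple. Let $\mathbf q$ be uniform on the strings of odd parity, and use the lexicographic order. By (1) below, $\Pr\{R=r\mid Y=x\}$ is a polynomial of degree at most $m$ in $\sum_i2^{-i}x_i$. For $m\le15$, each monomial in its expansion omits some bit and is therefore orthogonal to parity. This is Prouhet's identity [18]. The rank is thus exactly uniform, although [1] describes this alternative as giving non-uniform ranks under all five orderings.

### 4.2 Disjoint supports

The $N$ nodes of the Gauss–Legendre rule divide $[0,1]$ into $N+1$ gaps. Let $\mathcal T$ consist of the gaps and nodes in their natural order, so that $k=2N+1$. Let $\mathbf p$ give each gap its length, and let $\mathbf q$ give each node its quadrature weight.

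The two supports are disjoint. Since the rule is exact through degree $2N-1$, the rank is nevertheless uniform for every $m\le k-2$. The lower bound in Theorem 3.6 localizes this construction.

## 5 Applications

### 5.1 Validating samplers

The Dirichlet process experiment in [1] uses one ordering on partitions and $m=64$. Theorem 3.1 gives a distribution on at most 65 partitions whose ranks have exactly the null law. More generally, a battery with $Lm<k-1$ cannot certify a sampler for a target of full support without further assumptions on the sampler's errors. This remains true if the battery is designed with knowledge of the target.

### 5.2 Reusing observations

In practice, all $L$ histograms are often computed from the same $n$ observations. Theorem 3.4 still holds, because its proof does not use independence between orderings.

The obstruction also persists when the histograms are tested separately, at levels $\alpha_1,\dots,\alpha_L$. Take the alternative in Theorem 3.3, and let $\gamma$ be the right-hand side of (4) below. Pinsker's inequality, applied to each histogram, bounds the probability of any rejection by $\sum_\ell\alpha_\ell+L\sqrt{n\gamma/2}$.

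## 6 Conclusion

For fixed batteries on a finite domain, consistency is possible exactly when $Lm\ge k-1$. For fixed $\varepsilon$, $L\le k$ and $Lm\ge C_\varepsilon k$, the exponential part of the sample size is governed by $k^2/(L^2m)$. Rotations of a single ordering attain both limits.

We have not determined the optimal sample size in the window $k-1\le Lm<C_\varepsilon k$, or its dependence on $\varepsilon$ when $L>1$. Our lower bounds choose the alternative after the battery, so they do not address freshly randomized orderings against a fixed alternative. They also do not cover tests that use the joint ranks of one observation under several orderings, whose null law generally depends on $\mathbf p$.

## A Appendix: Proofs

Throughout, $v=\mathbf q-\mathbf p$, $\lambda$ is Lebesgue measure on $[0,1]$, and $\|g\|_\infty$ is the supremum of $|g|$ on $[0,1]$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

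### A.1 Ranks and moments

Fix an ordering. Put $F(x)=\sum_{y\prec x}\mathbf p(y)$ and $I_x=[F(x),F(x)+\mathbf p(x)]$. Let $\lambda_x$ be the uniform law on $I_x$, which is a point mass when $\mathbf p(x)=0$. Then $\sum_x\mathbf p(x)\lambda_x=\lambda$. Define
$$Q=\sum_x\mathbf q(x)\lambda_x,\qquad \mu=Q-\lambda=\sum_xv(x)\lambda_x .$$
The variable $Z=F(Y)+U_0\mathbf p(Y)$ has law $Q$, and given $(Y,U_0)$ the rank is $\mathsf{Binomial}(m,Z)$. With $b_r(t)=\binom mrt^r(1-t)^{m-r}$, it follows that
$$\Pr\{R=r\}=\int b_r\,dQ=\frac1{m+1}+\int b_r\,d\mu.\tag{1}$$
Hence $R$ is uniform if and only if $\mu$ annihilates all polynomials of degree at most $m$.

Write $\chi^2=(m+1)\sum_r(\int b_r\,d\mu)^2$ for the chi-square divergence of $R$ from uniform. A subscript $\ell$ on $\mu$ or $\chi^2$ refers to $\prec_\ell$. Let $\varphi_j$ be the orthonormal Legendre polynomials on $[0,1]$, which satisfy $\|\varphi_j\|_\infty=\sqrt{2j+1}$. Put $c_j=\int\varphi_j\,d\mu$, so that $c_0=0$.

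The next lemma rests on Derriennic's diagonalization [13].

**Lemma A.1.** *We have*
$$\chi^2=\sum_{j=1}^m\rho_jc_j^2,\qquad \rho_j=\prod_{i=1}^j\frac{m+1-i}{m+1+i}.$$
*For $1\le j\le m$, we have $e^{-6j^2/m}\le\rho_j\le e^{-j^2/m}$. If $j\to\infty$ and $j/m\to0$, then $-\log\rho_j\sim j^2/m$.*

*Proof.* Consider the integral operator with the symmetric kernel $(m+1)\sum_rb_r(s)b_r(t)$. For $j\le m$, it maps $t^j$ to
$$\sum_rb_r(s)\frac{(r+1)\cdots(r+j)}{(m+2)\cdots(m+j+1)},$$
a polynomial of degree $j$ with leading coefficient $\rho_j$. By symmetry, $\varphi_j$ is an eigenfunction with eigenvalue $\rho_j$. The kernel has degree at most $m$ in each variable, so it equals $\sum_{j\le m}\rho_j\varphi_j(s)\varphi_j(t)$. Integrating against $\mu\otimes\mu$ gives the identity.

Next, $-\log\rho_j=2\sum_{i\le j}\operatorname{artanh}\frac i{m+1}$, and $z\le\operatorname{artanh}z\le z/(1-z^2)$ on $[0,1)$. Therefore
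$$\frac{j^2}m\le\frac{j(j+1)}{m+1}\le-\log\rho_j\le\frac{j(j+1)}{m+1}\left(1-\frac{j^2}{(m+1)^2}\right)^{-1}.$$
This proves every claim except the lower bound on $\rho_j$ for $j>m/2$. In that case, $\rho_j\ge\rho_m=\binom{2m+1}m^{-1}\ge4^{-m}\ge e^{-6j^2/m}$. ∎

Call $\mu$ **$(D,\delta)$-flat** if $|\int g\,d\mu|\le\delta\|g\|_\infty$ for every polynomial $g$ of degree at most $D$. By Cauchy–Schwarz, a measure that is not flat has $\sum_{j\le D}c_j^2>\delta^2$. Since $\rho_j$ decreases in $j$,
$$D\le m\ \text{ and }\ \mu\text{ not }(D,\delta)\text{-flat}\quad\Longrightarrow\quad\chi^2\ge\rho_D\delta^2.\tag{2}$$

**Lemma A.2.** *Fix a battery and $\gamma>0$.*

*(a) If some pair in $\mathsf H_1$ has $\max_\ell\chi_\ell^2\le\gamma$, then Problem 2.1 requires $n\ge2/(9L\gamma)$.*

*(b) If every pair in $\mathsf H_1$ has $\max_\ell\chi_\ell^2\ge\gamma$, then steps 2–4 of Algorithm 1 solve Problem 2.1 for $n\ge12L(m+1)/\gamma$.*

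*Proof.* (a) The Kullback–Leibler divergence of the data from their null law is at most $nL\gamma$. The error requirements force total variation distance at least $1/3$ between these laws. Pinsker's inequality gives $1/3\le\sqrt{nL\gamma/2}$.

(b) Define $T'_\ell$ like $T_\ell$, but centered at the true rank probabilities. Then $\mathbb ET'_\ell\le m+1$. Under $\mathsf H_0$ we have $T_\ell=T'_\ell$, so Markov's inequality and a union bound give error at most $1/3$.

Under $\mathsf H_1$, choose $\ell$ with $\chi_\ell^2\ge\gamma$. With probability at least $2/3$ we have $T'_\ell<3(m+1)$, and then
$$\sqrt{T_\ell}\ge\sqrt{n\gamma}-\sqrt{T'_\ell}>\sqrt{3L(m+1)}.\qquad∎$$

### A.2 The consistency threshold

We use the classical sign-change argument [14], adapted to allow points of zero probability.

**Lemma A.3.** *Let $x_1\prec\dots\prec x_s$. If $\sum_iv(x_i)\lambda_{x_i}$ annihilates all polynomials of degree at most $s-1$, then every $v(x_i)$ is zero.*

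*Proof.* Let $e_i=1$ if $v(x_i)\ge0$, and $e_i=-1$ otherwise. Let $t_i$ be the right endpoint of $I_{x_i}$, and put
$$g(t)=e_s\prod_{i<s:\ e_i\ne e_{i+1}}(t-t_i).$$
Then $e_ig\ge0$ on $I_{x_i}$. The terms of $\sum_iv(x_i)\int g\,d\lambda_{x_i}=0$ are nonnegative, so each vanishes.

If $\mathbf p(x_i)>0$, then $\int g\,d\lambda_{x_i}\neq0$, and so $v(x_i)=0$. The remaining $v(x_i)$ equal $\mathbf q(x_i)\ge0$. They sum to zero because constants are annihilated, so they also vanish. ∎

*Proof of Theorem 3.1.* Fix a battery and $\mathbf p$. The conditions
$$\int t^j\,d\mu_\ell=0\qquad(1\le j\le m_\ell,\ 1\le\ell\le L),\tag{3}$$
together with $\sum_x\mathbf q(x)=1$, are $M+1$ affine equations in $\mathbf q$. Their nonnegative solutions form a polytope containing $\mathbf p$. A vertex of this polytope has at most $M+1$ nonzero coordinates, and by (1) all its ranks are uniform. If $M<k-1$ and $\mathbf p$ has full support, the vertex differs from $\mathbf p$, so the battery is not consistent.

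Now let $M\ge k-1$, use the cut battery, and suppose that all ranks are uniform. Fix $\ell\ge2$ and put $s=\mathbf p(G_\ell)$. Write $\mu_{\ell-1}=\sigma+\tau$, where $\sigma$ collects the terms with $x\in G_\ell$. Moving $G_\ell$ to the end translates $\sigma$ by $1-s$ and $\tau$ by $-s$. For every polynomial $g$ of degree at most $m_\ell\le m_{\ell-1}$, we therefore have
$$0=\int g(t+s)\,d\mu_\ell(t)-\int g\,d\mu_{\ell-1}=\int\big(g(t+1)-g(t)\big)\,d\sigma(t).$$
Every polynomial of degree at most $m_\ell-1$ has the form $g(t+1)-g(t)$ for such a $g$. Since $|G_\ell|\le m_\ell$, Lemma A.3 gives $v=0$ on $G_\ell$.

Only the terms from $G_1$ now remain in $\mu_1$. Since $|G_1|\le m_1+1$, the lemma gives $v=0$ there too. ∎

Corollary 3.2 follows because, for $L=1$, every ordering is a cut battery.

### A.3 The lower bound for every battery

*Proof of Theorem 3.3.* Put $d=\lfloor((1-\varepsilon)k-1)/L\rfloor$. Apply the vertex argument to (3), with $d$ in place of each $m_\ell$. This gives a $\mathbf q$ supported on at most $Ld+1\le(1-\varepsilon)k$ points, with $c_j=0$ for $j\le d$ under every ordering. Since $\mathbf p$ is uniform, $\mathrm{TV}(\mathbf p,\mathbf q)\ge\varepsilon$.

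Under each ordering, $Q$ has density $k\mathbf q(x)$ on $I_x$. Parseval's identity gives $\sum_jc_j^2=k\sum_x\mathbf q(x)^2-1\le k$. By Lemma A.1,
$$\chi_\ell^2\le ke^{-(d+1)^2/m}\le k\exp\left(-\frac{((1-\varepsilon)k-1)^2}{L^2m}\right).\tag{4}$$
Lemma A.2(a) completes the proof. ∎

### A.4 Two approximation lemmas

We use the substitution $t(\theta)=(1-\cos\theta)/2$. It identifies polynomials in $t$ with even trigonometric polynomials of the same degree. The first lemma is an approximate form of the Chebyshev–Markov–Stieltjes inequalities [17].

**Lemma A.4.** *Let $D\ge2$ and let $\mu$ be $(D,\delta)$-flat. If $S$ is an initial segment of the ordering and $\mathbf p(S)=t(\alpha)$ with $\alpha\in[0,\pi]$, then*
$$|v(S)|\le\frac{\pi\sin\alpha}{2D}+\frac{C\log D}{D^2}+3\delta.$$

*Proof.* Let $\psi$ be the $2\pi$-periodic function equal to $\theta/(2\pi)-1/2$ on $(0,2\pi)$. Vaaler [15, Theorem 18] constructs an odd trigonometric polynomial $\psi^*$ of degree at most $D$ such that, away from the jumps,
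$$|\psi(\theta)-\psi^*(\theta)|\le K(\theta):=\frac12\left(\frac{\sin((D+1)\theta/2)}{(D+1)\sin(\theta/2)}\right)^2.$$
This multiple of the Fejér kernel satisfies
$$K\le K(0)=\tfrac12,\qquad\int_{-\pi}^\pi K=\frac{\pi}{D+1},\qquad\int_{-\pi}^\pi|u|K(u)\,du\le \frac{C\log D}{D^2}.$$

Define the even trigonometric polynomials
$$V(\theta)=\frac\alpha\pi+\psi^*(\theta-\alpha)-\psi^*(\theta+\alpha),\qquad E(\theta)=K(\theta-\alpha)+K(\theta+\alpha),$$
and let $g_\pm(t(\theta))=V(\theta)\pm E(\theta)$. Replacing $\psi^*$ by $\psi$ in $V$ gives the indicator of $[-\alpha,\alpha]$, away from its endpoints. Hence, with $s=t(\alpha)$,
$$g_-\le\mathbb I_{[0,s)}\le\mathbb I_{[0,s]}\le g_+\ \text{ on }[0,1],\qquad\|g_\pm\|_\infty\le3.$$
At $t=s$ these inequalities follow by continuity if $0<s<1$, and by direct evaluation if $s\in\{0,1\}$.

As a function of $\theta\in[0,\pi]$, each error $|g_\pm-\mathbb I_{[0,s]}|$ is at most $2E$. Its integral is $\pi/(D+1)$, because $\int_0^\pi V=\alpha$. Using $dt=\frac12\sin\theta\,d\theta$ and $\sin\theta\le\sin\alpha+|\theta-\alpha|$, we obtain
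$$\int_0^1|g_\pm-\mathbb I_{[0,s]}|\,dt\le\frac{\pi\sin\alpha}{2D}+\int_0^\pi E(\theta)|\theta-\alpha|\,d\theta.$$
The last integral is at most $C(\log D)/D^2$, since on the circle each $\theta\in[0,\pi]$ is at least as far from $-\alpha$ as from $\alpha$. Finally,
$$\int g_-\,dQ\le Q[0,s)\le\mathbf q(S)\le Q[0,s]\le\int g_+\,dQ.$$
By flatness, replacing $Q$ with $\lambda$ changes each outer integral by at most $3\delta$. ∎

**Lemma A.5.** *Divide $[0,1]$ into finitely many consecutive intervals $I_B$, possibly of length zero, and assign signs $e_B\in\{\pm1\}$. For $D\ge2$ there is a polynomial $h$ of degree at most $D-1$, with $\|h\|_\infty\le1$, such that for every $B$,*
$$\int_{I_B}|h-e_B|\,dt\le \frac CD,\qquad\int_{I_B}|h'|\,dt\le C.$$

*Proof.* Put $r=\lceil D/2\rceil$ and $f(u)=\sin(ru/2)/\sin(u/2)$. The Jackson kernel [16] is $\Phi=f^4/\int_{-\pi}^\pi f^4$, which has degree $2r-2\le D-1$. On $[-\pi,\pi]$ we have
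$$|f(u)|\le \frac{Cr}{1+r|u|},\qquad |f'(u)|\le \frac{Cr^2}{1+r|u|},\qquad\int f^4\ge \frac{r^3}C.$$
Consequently $\int|u|\Phi(u)\,du\le C/D$ and $\int|u\Phi'(u)|\,du\le C$.

Let $e(\theta)=e_B$ when $t(\theta)$ is interior to $I_B$. Put $H=e*\Phi$, and define $h$ by $h(t(\theta))=H(\theta)$. Then $|h|\le1$, and
$$H(\theta)-e_B=\int\big(e(\theta-u)-e_B\big)\Phi(u)\,du,\qquad H'(\theta)=\int\big(e(\theta-u)-e_B\big)\Phi'(u)\,du.$$
Let $\theta$ range over the arc in $[0,\pi]$ corresponding to $I_B$. The factor $e(\theta-u)-e_B$ vanishes unless $\theta$ is within $|u|$ of an endpoint of the arc, so its absolute value has integral at most $4|u|$. The claims follow from Fubini's theorem, the inequality $dt\le d\theta$, and the invariance of total variation under monotone substitution. ∎

### A.5 The block-rotation battery

The following proposition is the main step in the upper bound. Comparing two consecutive rotations measures one point in every block at once.

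**Proposition A.6.** *Let $L\le k$ and $D\ge2$. If every $\mu_\ell$ in the block-rotation battery is $(D,1/(DL))$-flat, then*
$$\mathrm{TV}(\mathbf p,\mathbf q)^2\le\frac{C_1k}{LD}$$
*for an absolute constant $C_1$.*

*Proof.* Pad the last block with points at which $\mathbf p=\mathbf q=0$. This changes no $\mu_\ell$, and gives $\lceil k/L\rceil\le2k/L$ blocks of exactly $L$ points. Each block $B$ occupies the same interval $I_B=\bigcup_{x\in B}I_x$ under all the orderings. By Lemma A.4, there is an $\eta\le C/D$ such that
$$|v(S)|\le\eta\quad\text{whenever $S$ consists of consecutive points in some }\prec_\ell.\tag{5}$$

**Step 1: Compare consecutive orderings.** Fix $\ell$, with the convention $\prec_{L+1}=\prec_1$. Let $x_B$ be the first point of $B$ under $\prec_\ell$. Write $P_B=\mathbf p(B)$, $u_B=\mathbf p(x_B)$ and $I_B=[a_B,a_B+P_B]$.

Choose signs with $e_Bv(x_B)=|v(x_B)|$, take $h$ from Lemma A.5, and put $g(t)=\int_0^th$. Then $\deg g\le D$ and $\|g\|_\infty\le1$.

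With all $\lambda_y$ taken under $\prec_\ell$, let $\sigma_B=\sum_{y\in B\setminus\{x_B\}}v(y)\lambda_y$. Passing to $\prec_{\ell+1}$ moves $x_B$ to the end of its block. This translates $\lambda_{x_B}$ by $P_B-u_B$ and $\sigma_B$ by $-u_B$. Flatness therefore gives
$$\sum_B\big(v(x_B)A_B-E_B\big)=\int g\,d\mu_{\ell+1}-\int g\,d\mu_\ell\le\frac2{DL},\tag{6}$$
where
$$A_B=\int\big(g(t+P_B-u_B)-g(t)\big)\,d\lambda_{x_B}(t),\qquad E_B=\int\big(g(t)-g(t-u_B)\big)\,d\sigma_B(t).$$

**Step 2: Bound the main term.** For $t\in I_{x_B}$, the interval $[t,t+P_B-u_B]$ lies in $I_B$. Lemma A.5 gives $|A_B-e_B(P_B-u_B)|\le C/D$. Since $|v(x_B)|\le\eta$ by (5),
$$v(x_B)A_B\ge|v(x_B)|\,(P_B-C/D)-\eta u_B.\tag{7}$$

**Step 3: Bound the error term.** For fixed $t$, the numbers $\lambda_y[0,t]$ lie in $[0,1]$ and are nonincreasing along the ordering. Summation by parts and (5) give $|\sigma_B[0,t]|\le\eta$ for all $t$.

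The measure $\sigma_B$ is supported on $[a_B+u_B,a_B+P_B]$. On this interval, the function $g(t)-g(t-u_B)$ has absolute value at most $u_B$. Its total variation there is
$$\int_{a_B+u_B}^{a_B+P_B}|h(t)-h(t-u_B)|\,dt\le u_B\int_{I_B}|h'|\le Cu_B.$$
Integration by parts now yields
$$|E_B|\le C\eta u_B.\tag{8}$$

**Step 4: Sum over the battery.** Combining (6)–(8) gives
$$\sum_B|v(x_B)|P_B\le\frac2{DL}+\frac CD\sum_B\big(|v(x_B)|+\mathbf p(x_B)\big).$$
As $\ell$ runs from $1$ to $L$, each point is first in its block exactly once. Put $\Delta_B=\sum_{x\in B}|v(x)|$. Summing over $\ell$, and using $\sum_x(|v(x)|+\mathbf p(x))\le3$, we obtain
$$\sum_B\Delta_BP_B\le C/D.$$
By (5), $\Delta_B\le\mathbf p(B)+\mathbf q(B)\le2P_B+\eta$. Since $\sum_B\Delta_B\le2$, it follows that $\sum_B\Delta_B^2\le C/D$. By Cauchy–Schwarz,
$$4\,\mathrm{TV}(\mathbf p,\mathbf q)^2=\Big(\sum_B\Delta_B\Big)^2\le\frac{2k}L\cdot\frac CD.\qquad∎$$

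*Proof of Theorem 3.4.* Take $C_0=\max(2,2C_1)$. If $\mathrm{TV}(\mathbf p,\mathbf q)\ge\varepsilon$, then by Proposition A.6 some $\mu_\ell$ is not $(D,1/(DL))$-flat. By (2) and Lemma A.1,
$$\chi^2_\ell\ge (DL)^{-2}e^{-6D^2/m}.$$
Apply Lemma A.2(b). ∎

*Proof of Corollary 3.5.* Take $C_\varepsilon=C_0/\varepsilon^2+1$, so that $D\le C_\varepsilon k/L\le m$. For $m'\le m$, hypergeometric subsampling turns a $\mathsf{Binomial}(m,Z)$ variable into a $\mathsf{Binomial}(m',Z)$ variable without knowledge of $Z$. Thus $n^*$ is nonincreasing in $m$. Theorem 3.4, applied with $\min(m,D^2)$ simulations, gives the upper bound.

When $(1-\varepsilon)k\ge2$, Theorem 3.3 gives
$$\log n^*\ge\frac{(1-\varepsilon)^2k^2}{4L^2m}-C\log k.$$
Combining this with $\log(kn^*)\ge\log k$ gives the lower bound. For the finitely many smaller $k$, the quantity $k^2/(L^2m)$ is bounded in terms of $\varepsilon$, so $\log(kn^*)\ge\log k$ alone suffices. ∎

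### A.6 The exact exponent for one ordering

We prove Theorem 3.6. Put $\kappa=\pi/(2\arcsin\varepsilon)>1$. The hypotheses imply $\log m=O(\log k)$ and $\log k=o(k^2/m)$. Fix $\beta>0$ with $\varepsilon+2\beta<1$. In this subsection, constants may depend on $\varepsilon$ and $\beta$.

*Proof of the upper bound.* Put $D=\lceil(1+\beta)\kappa k\rceil$, so that $k+1\le D\le m$ for large $k$. Suppose that $\mu$ is $(D,k^{-2})$-flat. For $\Theta\subseteq[0,\pi]$, write $\omega(\Theta)=\frac12\int_\Theta\sin\theta\,d\theta$.

The set $\{x:v(x)<0\}$ splits into at most $(k+1)/2$ maximal runs of consecutive points. Consider a run $A$ occupying $[t(\alpha),t(\alpha')]$.

**Case 1: $\alpha'-\alpha\le2\pi/D$.** Set $\Theta_A=[\alpha,\alpha']$. Then $-v(A)\le\mathbf p(A)=\omega(\Theta_A)$.

**Case 2: $\alpha'-\alpha>2\pi/D$.** Set $\Theta_A=[\alpha,\alpha+\pi/D]\cup[\alpha'-\pi/D,\alpha']$. The run is a difference of two initial segments, so Lemma A.4 gives
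$$-v(A)\le\frac{\pi(\sin\alpha+\sin\alpha')}{2D}+O\Big(\frac{\log k}{k^2}\Big)=\omega(\Theta_A)+O\Big(\frac{\log k}{k^2}\Big).$$

The sets $\Theta_A$ have disjoint interiors and total length at most $\pi(k+1)/D\le\pi$. Among subsets of $[0,\pi]$ of length $w$, the interval centered at $\pi/2$ maximizes $\omega$, with value $\sin(w/2)$. Summing over the runs gives
$$\mathrm{TV}(\mathbf p,\mathbf q)\le\sin\frac{\pi(k+1)}{2D}+O\Big(\frac{\log k}k\Big).$$
The right-hand side tends to $\sin\big((\arcsin\varepsilon)/(1+\beta)\big)<\varepsilon$, uniformly in $\mathbf p$ and $\mathbf q$.

For large $k$, therefore, no pair in $\mathsf H_1$ gives a $(D,k^{-2})$-flat measure. By (2) and Lemmas A.1 and A.2(b),
$$\log n^*\le(1+o(1))(1+\beta)^2\kappa^2k^2/m.$$
Let $\beta\downarrow0$. ∎

*Proof of the lower bound.* Let $J_0\subset J_1$ be the closed intervals centered at $1/2$ with lengths $\varepsilon$ and $\varepsilon+2\beta$. Put
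$$N=\left\lfloor\frac k{2/\kappa+34\sqrt\beta}\right\rfloor,\qquad N'=\lceil\beta N\rceil,\qquad D=2N-1-N'.$$
We construct a probability measure that equals $\lambda$ outside $J_1$, consists of few atoms inside $J_1$, and nearly matches $\lambda$ through degree $D$.

**Step 1: Localize Gauss quadrature.** Let $\Gamma$ be the $N$-point Gauss–Legendre probability measure on $[0,1]$. It agrees with $\lambda$ on polynomials of degree at most $2N-1$. Its nodes $t(\theta_i)$ satisfy Bruns' inequalities [17, Theorem 6.21.2],
$$\frac{(i-1/2)\pi}{N+1/2}\le\theta_i\le\frac{i\pi}{N+1/2}.$$
The interval $J_0$ corresponds to an arc of length $2\arcsin\varepsilon$, so it contains $N/\kappa+O(1)$ nodes.

Define
$$W(t)=\Pr\left\{\left|\frac{\mathsf{Binomial}(N',t)}{N'}-\frac12\right|\le\frac{\varepsilon+\beta}2\right\}.$$
This is a polynomial of degree at most $N'$, with $0\le W\le1$ on $[0,1]$. By Hoeffding's inequality, both $1-W$ on $J_0$ and $W$ outside $J_1$ are at most $2e^{-N'\beta^2/2}$.

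The positive measure $Q_1=(1-W)\lambda+W\Gamma$ agrees with $\lambda$ on polynomials of degree at most $D$. Let $Q_2$ equal $\Gamma$ on $J_0$, $Q_1$ on $J_1\setminus J_0$, and $\lambda$ outside $J_1$. Then $Q_2-Q_1$ has total variation norm $O(e^{-cN})$ for some $c>0$.

**Step 2: Discretize the transitions.** The set $J_1\setminus J_0$ consists of two intervals of length $\beta$. Put $r=\lceil8\sqrt\beta N\rceil$. By Carathéodory's theorem, the restriction of $Q_2$ to either interval can be replaced by at most $r+1$ positive atoms in its closure, preserving the moments of degrees $0,\dots,r$. Call the resulting measure $Q_3$.

Let $\deg g\le D$ and $\|g\|_\infty\le1$. Bernstein's growth inequality [16] states that $|g(z)|\le e^{Dy}$ for complex $z$, where $y\ge0$ satisfies $\cosh y=|z|+|z-1|$. Within distance $\beta$ of $[0,1]$ we have $y\le2\sqrt\beta$, and so $|g(z)|\le e^{4N\sqrt\beta}$.

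Expand $g$ about the midpoint of a transition interval, and apply Cauchy's estimates on the disc of radius $\beta$. On that interval, $g$ differs from its Taylor polynomial of degree $r$ by at most
$$2^{-r}e^{4N\sqrt\beta}\le e^{-N\sqrt\beta}.$$
Hence $Q_3-\lambda$ is $(D,O(e^{-cN}))$-flat, after decreasing $c$ if necessary.

In particular, $Q_3(J_1)=\lambda(J_1)+O(e^{-cN})$. Rescale the atoms to have total mass exactly $\lambda(J_1)$. This gives a probability measure $Q$ for which $Q-\lambda$ is still $(D,O(e^{-cN}))$-flat. The number of atoms is
$$s\le N/\kappa+16\sqrt\beta N+O(1),$$
so $2s+3\le k$ for large $k$.

**Step 3: Realize $Q$ on the domain.** The atoms divide $J_1$ into $s+1$ gaps, possibly of length zero. List the two components of $[0,1]\setminus J_1$, the gaps and the atoms from left to right, and assign them to successive points of $\mathcal T$. Define the distributions as follows.

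- On an outer component, $\mathbf p$ and $\mathbf q$ both equal its length.
- On a gap, $\mathbf p$ equals its length and $\mathbf q=0$.
- On an atom, $\mathbf p=0$ and $\mathbf q$ equals its mass.
- On any unused point, $\mathbf p=\mathbf q=0$.

This pair induces the measure $Q$, and $\mathrm{TV}(\mathbf p,\mathbf q)=\lambda(J_1)>\varepsilon$.

**Step 4: Bound the divergence.** For $j\le D$, flatness gives $c_j^2\le C(2j+1)e^{-2cN}$. For $j>D$, we have $c_j^2=(\int\varphi_j\,dQ)^2\le2j+1$. By Lemma A.1,
$$\chi^2\le(m+1)^2\big(Ce^{-2cN}+e^{-D^2/m}\big).$$
Since $m/k\to\infty$, we have $D^2/m=o(N)$. Lemma A.2(a) therefore gives $\log n^*\ge D^2/m-O(\log k)$. Finally,
$$\frac Dk\longrightarrow\frac{2-\beta}{2/\kappa+34\sqrt\beta},$$
and this limit tends to $\kappa$ as $\beta\downarrow0$. This proves the lower bound, and with it Theorem 3.6. ∎
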